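# A SHARP VARIANCE–WIDTH INEQUALITY FOR SMOOTH KERNELS AND THE OPTIMAL CHOICE OF THEIR SUPPORT

Claude

*Autonomous unpublished manuscript*

The smooth optimum kernels of Müller (1984) minimize the variance of the $\mu$th derivative of the estimate among kernels of order $(\nu,k)$ on $[-1,1]$, where $k-\nu$ is even. Under the same parity condition, this result is extended to an explicit lower bound for the variance in terms of the width of the support. The bound holds for every convex body in $\mathbb R^d$ and every real $\mu>-\nu-d/2$. It is attained exactly on ellipsoids centred at the origin, by kernels given in closed form. For the isotropic variance criterion, the centred ball is the unique best support of given mean width, and the bound is asymptotically exact as $k\to\infty$ on every origin-symmetric convex body.

*AMS subject classification.* Primary 62G05; secondary 42C10, 52A40.
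*Key words and phrases.* Multivariate kernel estimation, minimum variance kernels, optimal support, mean width, Gegenbauer polynomials.

## 1. Introduction: the choice of a kernel and of its support.

A kernel estimate should be local and should have small variance. For the support $[-1,1]$, the smallest variance of the estimate, or of one of its derivatives, is achieved by the kernels of Müller (1984). In several dimensions the support has a shape as well as a size and a position, and it is natural to optimize it together with the kernel.

Let $d\ge1$, $\nu\ge0$ and $m\ge1$ be integers, put $k=\nu+2m$, and let $\ell\ne0$ be a real homogeneous polynomial of degree $\nu$ on $\mathbb R^d$. Let $K\subset\mathbb R^d$ be a convex body, that is, a compact convex set with interior points. It need not contain the origin. Define

$$M_{\ell,k}(K):=\Big\{\varphi:\ \operatorname{supp}\varphi\subset K,\ \int\varphi p=(-1)^\nu(\ell(\partial)p)(0)\ \text{ for all polynomials $p$ of degree}<k\Big\}.$$

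We admit all real distributions $\varphi$, integrals being read as pairings. With $\hat\varphi(\xi)=\int e^{-i\xi\cdot x}\varphi(x)\,dx$, the moment conditions say that

$$\hat\varphi(\xi)=\ell(i\xi)+O(|\xi|^k),\qquad \xi\to0. \tag{1.1}$$

Given i.i.d. observations $X_1,\dots,X_n$ with density $f\in C^k$ and bandwidths $b_n\to0$, a function $\varphi\in M_{\ell,k}(K)$ yields the estimate

$$f_n(x):=\frac1{nb_n^{d+\nu}}\sum_{j=1}^n\varphi\Big(\frac{x-X_j}{b_n}\Big) \tag{1.2}$$

of $\ell(\partial)f(x)$, with bias $O(b_n^{k-\nu})$.

Let $B$ be the closed unit ball and $S$ the unit sphere, with surface measure $d\theta$ (counting measure if $d=1$). Throughout, $\mu$ is a real number such that

$$\rho:=\mu+\nu+d/2>0,$$

and a *weight* is an even integrable function $a$ on $S$ which is positive almost everywhere. Our criterion is

$$V_a(\varphi):=(2\pi)^{-d}\int a(\xi/|\xi|)\,|\xi|^{2\mu}\,|\hat\varphi(\xi)|^2\,d\xi . \tag{1.3}$$

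If $\mu\ge0$ is an integer, $p\neq0$ is a real form of degree $\mu$, and $\varphi$ has square integrable derivatives up to order $\mu$, then

$$nb_n^{2\rho}\operatorname{var}\big(p(\partial)f_n(x)\big)\to f(x)\int(p(\partial)\varphi)^2=f(x)V_{p^2}(\varphi). \tag{1.4}$$

The case $\nu=0$, $\mu=1$ governs the variance of the estimated mode (Eddy, 1980). Other values $\mu>-d/2$ arise when a regression function is observed continuously in noise with spectral density $(2\pi)^{-d}a(\xi/|\xi|)|\xi|^{2\mu}$. The kernel estimate then has variance exactly $b_n^{-2\rho}V_a(\varphi)$.

Theorem 2.4 of Müller (1984) concerns $d=1$, $K=[-1,1]$ and integer $\mu\ge0$, where $V_1(\varphi)=\int(\varphi^{(\mu)})^2$. It identifies the unique minimizer as a polynomial of degree $k+2\mu-2$ and gives its coefficients. Müller (1991) treated prescribed asymmetric intervals. Granovsky and Müller (1991) found Jacobi representations and related these kernels to the minimization of the mean square error under a restriction on sign changes; see also Berlinet (1993). Yamasaki and Tanaka (2023) extended the sign change approach to mode estimation in $\mathbb R^d$ with kernels assumed to be radial. That is a different variational problem, and it is not pursued here.

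For noninteger $\mu$, weights of the form $(1-x^2)^\mu$ are familiar from efficient estimation under long-range dependence (Adenstedt, 1974, Dahlhaus, 1995). On a fixed ball with $a=1$, the minimization is closely tied to the formulas for the fractional Laplacian of Dyda, Kuznetsov and Kwaśnicki (2017).

We consider the problem

$$V_a(\varphi)=\min\quad\text{under}\quad\varphi\in M_{\ell,k}(K) \tag{1.5}$$

for arbitrary $K$, with no assumption on the structure of $\varphi$. Define the midpoint $s(\theta)$ and the half-width $h(\theta)$ of $K$ in direction $\theta$ by

$$\{\theta\cdot x:\ x\in K\}=[s(\theta)-h(\theta),\,s(\theta)+h(\theta)].$$

The mean width of $K$ is the average of $2h$ over $S$. The main result, Theorem 2.4 below, is that every $\varphi\in M_{\ell,k}(K)$ satisfies

$$V_a(\varphi)\ \ge\ \Lambda_k\int_S\frac{a(\theta)\,\ell(\theta)^2}{h(\theta)^{2\rho}}\,d\theta,\qquad \Lambda_k:=\frac{2^{2\rho-1}\,\Gamma(\rho+m)^2}{(2\pi)^d\,\rho\,\Gamma(m)^2}. \tag{1.6}$$

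Equality is possible exactly when $K$ is an ellipsoid centred at the origin, and then for one explicit kernel. For $d=1$ this contains Müller's theorem, and shows that his kernels remain the unique minimizers when any interval of length 2 is allowed as support. For general $d$ and $a=1$ it solves the joint optimization of kernel and support at given mean width, the variances of all derivatives of order $\nu$ being summed (Corollary 2.5).

The closest earlier inequality is the case $\mu=\nu=0$, $k=2$, $a=1$, $K=-K$ of (1.6), which is equivalent to the Blaschke–Santaló inequality. Bianchi and Kelly (2015) proved it by restricting the Fourier transform to lines through the origin, and we take this idea from them. Mean width bounds for Riesz capacities, which correspond to negative $\mu$ and the single condition $\int\varphi=1$, are given by Clark and Laugesen (2026). To our knowledge, (1.6) for general orders and its case of equality are new.

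Section 2 proves (1.6) and gives the optimal kernels. Section 3 shows that for $K=-K$ and bounded $a$ the bound is asymptotically exact as $k\to\infty$. It follows that no other intrinsic volume can replace the mean width for all $k$.

## 2. A sharp bound and the kernels attaining it.

We begin with three lemmas. Standard formulas for the Gegenbauer polynomials $C_n=C_n^{(\rho)}$ and for Bessel functions are taken from Szegő (1975, Section 4.7) and Watson (1944). We also use the Paley–Wiener–Schwartz theorem (Hörmander, 1983, Theorem 7.3.1): an entire function is the Fourier transform of a distribution supported in a compact convex set $L$ if and only if its modulus is at most $c(1+|\zeta|)^N\exp(\max_{x\in L}x\cdot\operatorname{Im}\zeta)$ for some $c,N$.

For real distributions of compact support on $\mathbb R$, put

$$(g_1,g_2):=\frac12\int_{\mathbb R}|r|^{2\rho-1}\hat g_1(r)\overline{\hat g_2(r)}\,dr,\qquad \|g\|^2:=\int_0^\infty r^{2\rho-1}|\hat g(r)|^2\,dr .$$

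Let $e_n$ be the multiple of $(1-t^2)^{\rho-1/2}C_n(t)1_{(-1,1)}(t)$ for which $\int e_nC_j=\delta_{nj}$. Gegenbauer's integral and the formula $\int_0^\infty J_\alpha(r)^2r^{-1}dr=1/(2\alpha)$, $\alpha>0$, give, for $r>0$,

$$\hat e_n(r)=(-i)^n\Gamma(\rho)(n+\rho)(2/r)^\rho J_{n+\rho}(r),\qquad \|e_n\|^2=\kappa\,(n+\rho), \tag{2.1}$$

where $\kappa:=2^{2\rho-1}\Gamma(\rho)^2$. The first lemma is a form of the known diagonalization of the fractional Laplacian by the $e_n$ (compare Dyda et al., 2017). We include a proof which covers all $\rho>0$ and all distributions.

**LEMMA 2.1.** *Let $g$ be a real distribution supported in $[-1,1]$, and let $\beta_n=\int gC_n$. Then*

$$\|g\|^2\ge\kappa\sum_{n<2m}(n+\rho)\beta_n^2,$$

*with equality if and only if $g=\sum_{n<2m}\beta_ne_n$.*

PROOF. We claim that $(w,e_n)=0$ whenever $w$ is supported in $[-1,1]$, has finite norm, and annihilates all polynomials of degree $\le n$.

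Suppose first that $w\in C_c^\infty(-1,1)$. Then $\hat w(z)=z^{n+1}U(z)$ with $U$ entire. The function $W(z)=(U(z)-U(-z))/z$ is even and entire, and it is $O(|z|^{-j}e^{|\operatorname{Im}z|})$ at infinity for every $j$. Put $\alpha=n+\rho$. By (2.1) and $\hat e_n(-r)=(-1)^n\hat e_n(r)$, the product $(w,e_n)$ is a constant multiple of

$$I=\int_0^\infty r^{\alpha+1}J_\alpha(r)W(r)\,dr .$$

The Hankel function $H^{(1)}_\alpha(z)$ is $O(|z|^{-\alpha})$ at $0$ and $O(|z|^{-1/2}e^{-\operatorname{Im}z})$ at infinity, uniformly in $0\le\arg z\le\pi$. Hence $z^{\alpha+1}H_\alpha^{(1)}(z)W(z)$ is holomorphic in the upper half plane, continuous up to the real axis, and $O(|z|^{-2})$ at infinity. Its integral over $\mathbb R$ is therefore zero. Since

$$H_\alpha^{(1)}(re^{i\pi})=-e^{-i\pi\alpha}H_\alpha^{(2)}(r),\qquad H_\alpha^{(1)}+H_\alpha^{(2)}=2J_\alpha,$$

this integral equals $2I$. So $I=0$.

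For general $w$, let $\psi$ be a $C^\infty$ probability density supported in $[-1,1]$. If $\delta,\varepsilon>0$ and $\delta+\varepsilon<1$, then $\hat w(\delta r)\hat\psi(\varepsilon r)$ is the transform of a function in $C_c^\infty(-1,1)$ which annihilates the same polynomials. Let $\varepsilon\to0$ and then $\delta\to1$. By dominated convergence and the continuity of dilations in $L^2(|r|^{2\rho-1}dr)$, these functions converge to $w$ in norm. This proves the claim.

We may assume $\|g\|<\infty$. By the claim, $e_0,\dots,e_{2m-1}$ and $g-\sum_{n<2m}\beta_ne_n$ are mutually orthogonal. The lemma now follows from (2.1). ∎

The next lemma controls the position of the support. It is here that the parity of $k-\nu$ is needed. The last step of the proof is Sonine's classical monotonicity argument (Szegő, 1975, Chapter 7).

**LEMMA 2.2.** *The even polynomial $D(t):=\sum_{n<2m}(n+\rho)C_n(t)^2$ satisfies*

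$$\kappa D(0)=(2\pi)^d\Lambda_k,\qquad D(t)\ge D(0)(1+c_1t^2)\quad\text{for all }t\in\mathbb R, \tag{2.2}$$

*where $c_1>0$ depends only on $\rho$ and $m$.*

PROOF. Put $T_n=(1-t^2)(C_n')^2+n^2C_n^2$. The identities

$$C_{n+1}'=tC_n'+(n+2\rho)C_n,\qquad (n+1)C_{n+1}=(n+2\rho)tC_n-(1-t^2)C_n'$$

give

$$T_{n+1}=(1-t^2)(C_n')^2+(n+2\rho)^2C_n^2=T_n+4\rho(n+\rho)C_n^2 .$$

As $T_0=0$, we have $4\rho D=T_{2m}$. The first assertion follows from $C_{2m}'(0)=0$ and $C_{2m}(0)=(-1)^m\Gamma(\rho+m)/(\Gamma(\rho)\,m!)$.

With $N=2m-1$ we also have

$$4\rho D=Y+2\rho(N+2\rho)C_N^2,\qquad Y:=(1-t^2)(C_N')^2+N(N+2\rho)C_N^2 .$$

The differential equation $(1-t^2)C_N''=(2\rho+1)tC_N'-N(N+2\rho)C_N$ yields $Y'=4\rho t(C_N')^2$. Since $N$ is odd, $C_N(0)=0$ and $C_N'(0)\ne0$. Therefore

$$D(t)-D(0)\ge\frac{Y(t)-Y(0)}{4\rho}=t^2\int_0^1u\,C_N'(ut)^2\,du .$$

The last integral is a polynomial in $t$ which is positive on all of $\mathbb R$, so it has a positive lower bound. ∎

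Define the even entire function

$$F(r):=\sum_{n<2m}C_n(0)\hat e_n(r)=\sum_{j<m}\frac{(\rho+2j)\Gamma(\rho+j)}{j!}\Big(\frac2r\Big)^\rho J_{\rho+2j}(r). \tag{2.3}$$

**LEMMA 2.3.** (a). *We have $F(r)=\sum_{j\ge0}\lambda_jr^{2j}$, where*

$$\lambda_j=\frac{(-1)^j\,\Gamma(\rho+m)}{4^j\,j!\,\Gamma(m)\,\Gamma(\rho+m+j)}\prod_{n=1}^{m-1}(n-j). \tag{2.4}$$

*In particular $F(r)=1+O(r^{2m})$, and $\lambda_j\ne0$ for all $j\ge m$.*

(b). *There is a real distribution $G$ supported in $B$ with $\hat G(\xi)=F(|\xi|)$. If $\tau:=\mu+\nu>-1$, then $G$ is the integrable function given for $u=|x|^2<1$ by*

$$G(x)=\frac{\Gamma(\rho+m)}{\pi^{d/2}\,\Gamma(m)\,\Gamma(\tau+m)}\;u^{-d/2}\,\partial_u^{\,m-1}\big[u^{d/2+m-1}(1-u)^{\tau+m-1}\big]. \tag{2.5}$$

*Equivalently, $G(x)=\sum_{j\ge0}\gamma_j|x|^{2j}$ for $|x|<1$, where $1/\Gamma$ is zero at the poles of $\Gamma$ and*

$$\gamma_j=\frac{(-1)^j\,\Gamma(\rho+m)\,\Gamma(d/2+m+j)}{\pi^{d/2}\,\Gamma(m)\,j!\,\Gamma(\tau+m-j)\,\Gamma(d/2+1+j)} . \tag{2.6}$$

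PROOF. (a). The recurrences $2J_\alpha'=J_{\alpha-1}-J_{\alpha+1}$ and $2\alpha J_\alpha/r=J_{\alpha-1}+J_{\alpha+1}$ give

$$(\rho+2j)\big(r^{-\rho}J_{\rho+2j}\big)'=r^{-\rho}\big(jJ_{\rho+2j-1}-(\rho+j)J_{\rho+2j+1}\big).$$

So the derivative of (2.3) telescopes to

$$F'(r)=-\frac{\Gamma(\rho+m)}{\Gamma(m)}\Big(\frac2r\Big)^\rho J_{\rho+2m-1}(r).$$

Integrating the power series of the right side, with $F(0)=1$, gives (2.4).

(b). As $F$ is the transform of an integrable function on $[-1,1]$, we have $|F(z)|\le ce^{|\operatorname{Im}z|}$. If $z^2=\zeta\cdot\zeta$ with $\zeta\in\mathbb C^d$, then $2(\operatorname{Im}z)^2=|z^2|-\operatorname{Re}z^2\le2|\operatorname{Im}\zeta|^2$. The Paley–Wiener–Schwartz theorem, applied to the entire function $F(\sqrt{\zeta\cdot\zeta})$, gives $G$. It is real because $\hat G$ is real and even.

Let $\tau>-1$, and let $\tilde G$ be the function (2.5), extended by zero. Pass to polar coordinates and integrate by parts $m-1$ times in $u$. The boundary terms vanish, and a beta integral remains:

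$$\int\tilde G(x)|x|^{2j}dx=\frac{\Gamma(j+d/2)\,\Gamma(\rho+m)}{\Gamma(d/2)\,\Gamma(m)\,\Gamma(\rho+m+j)}\prod_{n=1}^{m-1}(n-j).$$

The coefficient of $|\xi|^{2j}$ in the transform of a radial function is this moment times $(-1)^j\Gamma(d/2)/(4^jj!\,\Gamma(j+d/2))$. The product is $\lambda_j$, so $\tilde G=G$. Expanding $(1-u)^{\tau+m-1}$ in (2.5) gives (2.6). ∎

For an invertible matrix $A$ put $G_A(x):=|\det A|^{-1}G(A^{-1}x)$. Then $G_A$ is supported in the ellipsoid $AB$, and $\hat G_A(\xi)=F(|A^{T}\xi|)$.

**THEOREM 2.4.** *Let $k-\nu=2m\ge2$ and $\rho=\mu+\nu+d/2>0$. For every convex body $K\subset\mathbb R^d$, every weight $a$ and every $\varphi\in M_{\ell,k}(K)$,*

$$V_a(\varphi)\ \ge\ \Lambda_k\int_S\frac{a\,\ell^2}{h^{2\rho}}\,\frac{D(s/h)}{D(0)}\,d\theta\ \ge\ \Lambda_k\int_S\frac{a\,\ell^2}{h^{2\rho}}\,d\theta . \tag{2.7}$$

*The first and last members are equal if and only if, for some invertible matrix $A$,*

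$$K=AB\qquad\text{and}\qquad\varphi=\ell(\partial)G_A . \tag{2.8}$$

PROOF. Fix $\theta\in S$ with $\ell(\theta)\ne0$, which excludes only a null set. Write $s=s(\theta)$ and $h=h(\theta)$, and consider

$$\hat g(z):=e^{isz/h}\,\frac{\hat\varphi(z\theta/h)}{\ell(iz\theta/h)} .$$

By (1.1), this function is entire and equals $e^{isz/h}+O(z^{2m})$ near $0$. We have

$$\max_{x\in K}x\cdot\operatorname{Im}(z\theta/h)=(s/h)\operatorname{Im}z+|\operatorname{Im}z|,$$

so $|\hat g(z)|\le c(1+|z|)^Ne^{|\operatorname{Im}z|}$ for some $c,N$. Also $\hat g(-r)=\overline{\hat g(r)}$ for real $r$. Hence $\hat g$ is the transform of a real distribution $g$ supported in $[-1,1]$, and $\int gp=p(-s/h)$ for all polynomials $p$ of degree $<2m$. Lemmas 2.1 and 2.2 give

$$\int_0^\infty r^{2\mu+d-1}|\hat\varphi(r\theta)|^2dr=\frac{\ell(\theta)^2}{h^{2\rho}}\|g\|^2\ \ge\ \frac{\ell(\theta)^2}{h^{2\rho}}\,\kappa D(s/h)\ \ge\ \frac{\ell(\theta)^2}{h^{2\rho}}\,(2\pi)^d\Lambda_k . \tag{2.9}$$

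Multiplying by $(2\pi)^{-d}a(\theta)$ and integrating over $S$ proves (2.7).

By the same lemmas, equality holds throughout (2.9) if and only if $s=0$ and $\hat g=F$. Under (2.8), we have $\varphi\in M_{\ell,k}(K)$ by Lemma 2.3, and $s(\theta)=0$, $h(\theta)=|A^T\theta|$. Thus $\hat g=F$, and equality holds in (2.7).

Conversely, suppose that the first and last members of (2.7) are equal. As $a>0$ almost everywhere, equality holds throughout (2.9) for almost all $\theta$. Extend $h$ to $\mathbb R^d$ by homogeneity of degree 1. By continuity $s\equiv0$, so $h$ is the support function of $K$, and

$$\hat\varphi(\xi)=\ell(i\xi)\,F(h(\xi))\qquad\text{for all }\xi\in\mathbb R^d. \tag{2.10}$$

The term of degree $\nu+2j$ in the Taylor series of $\hat\varphi$ is therefore $i^\nu\lambda_j\ell h^{2j}$. By Lemma 2.3(a), $p_j:=\ell h^{2j}$ is a polynomial for every $j\ge m$.

We conclude by an algebraic argument of the kind used by Koldobsky, Merkurjev and Yaskin (2017). Off the zero set of $p_m$ we have $h^2=p_{m+1}/p_m$. Write this fraction as $p/q$ with coprime polynomials $p,q$. Then $\ell p^j=p_jq^j$, so $q^j$ divides $\ell$ for all $j\ge m$, and $q$ must be constant. Thus $h^2$ is a polynomial, homogeneous of degree 2 and positive off the origin. This means that $h(\xi)=|A^T\xi|$ with $A$ invertible. Hence $K=AB$, and (2.10) gives $\varphi=\ell(\partial)G_A$. ∎

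We now let the support vary. To obtain a rotation invariant criterion, all partial derivatives of order $\nu$ are estimated and their variances are added with multinomial weights. For $\nu=0$ there is a single kernel.

**COROLLARY 2.5.** *Let $k,\nu,\mu$ be as in Theorem 2.4, let $K$ be a convex body of mean width at most 2, and let $\varphi_\alpha\in M_{\xi^\alpha,k}(K)$ for each multi-index $\alpha$ with $|\alpha|=\nu$. Then*

$$\sum_{|\alpha|=\nu}\frac{\nu!}{\alpha!}\,V_1(\varphi_\alpha)\ \ge\ \Lambda_k\Big(|S|+c\int_S\big(\max_{x\in K}\theta\cdot x-1\big)^2d\theta\Big), \tag{2.11}$$

*where $c>0$ depends only on $d,\rho,m$. The left side takes its least possible value $\Lambda_k|S|$ if and only if $K=B$ and $\varphi_\alpha=\partial^\alpha G$ for all $\alpha$.*

PROOF. Since $\sum_{|\alpha|=\nu}(\nu!/\alpha!)\theta^{2\alpha}=1$ on $S$, (2.7) and (2.2) bound the left side from below by

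$$\Lambda_k\int_S\big(h^{-2\rho}+c_1h^{-2\rho-2}s^2\big)\,d\theta .$$

If $K$ contains a segment of length $2L$ in direction $v\in S$, then $h(\theta)\ge L|\theta\cdot v|$. As $\int_Sh\le|S|$, it follows that $h\le h_0$ for a constant $h_0\ge1$ depending only on $d$. Taylor's formula on $(0,h_0]$ gives

$$h^{-2\rho}\ge1-2\rho(h-1)+c_2(h-1)^2$$

with $c_2>0$. Now (2.11) follows from $\int_S(h-1)\le0$ and $(s+h-1)^2\le2s^2+2(h-1)^2$. The value $\Lambda_k|S|$ thus requires $K=B$, and Theorem 2.4 identifies the kernels attaining it. ∎

The corollary covers in particular all supports of diameter at most 2 and, in the plane, all convex supports of perimeter at most $2\pi$.

For $\mu>-1$ the optimal kernel $\ell(\partial)G$ is $(1-|x|^2)^\mu$ times a polynomial of degree at most $k-2$, restricted to $B$. Several known kernels belong to this family:

- Müller's smooth optimum kernels: $d=1$, $\ell(\xi)=\xi^\nu$, integer $\mu\ge0$;
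- the uniform, Epanechnikov, biweight and triweight kernels on the ball: $\nu=0$, $k=2$, $\mu=0,1,2,3$;
- the radial biweight hierarchy of Yamasaki and Tanaka (2023): $\nu=0$, even $k$, $\mu=2$.

Table 1 lists some bivariate and trivariate cases.

TABLE 1
*Optimal kernels among all supports of mean width at most 2, for $\nu=0$. Here $u=|x|^2$.*

| $d$ | $k$ | $\mu$ | Kernel on $B$ | Minimum of $V_1$ |
|---|---|---|---|---|
| 2 | 2 | 1 | $\frac2\pi(1-u)$ | $8/\pi$ |
| 2 | 2 | 2 | $\frac3\pi(1-u)^2$ | $192/\pi$ |
| 2 | 4 | 1 | $\frac6\pi(1-u)(1-2u)$ | $72/\pi$ |
| 2 | 4 | 2 | $\frac4\pi(1-u)^2(2-5u)$ | $3072/\pi$ |
| 3 | 2 | 1 | $\frac{15}{8\pi}(1-u)$ | $45/(4\pi)$ |
| 3 | 2 | 2 | $\frac{105}{32\pi}(1-u)^2$ | $1575/(4\pi)$ |
| 3 | 4 | 1 | $\frac{105}{64\pi}(1-u)(5-9u)$ | $2205/(16\pi)$ |
| 3 | 4 | 2 | $\frac{315}{128\pi}(1-u)^2(5-11u)$ | $127575/(16\pi)$ |

The kernel (2.8) does not depend on $a$, a phenomenon akin to the polynomial property of ellipsoidal inclusions in anisotropic elasticity (Asaro and Barnett, 1975). For integer $\mu\ge0$, (1.4) shows that among kernels on $AB$ it minimizes the whole asymptotic covariance matrix of the $\mu$th derivatives of the estimate, in the positive semidefinite order.

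The parity condition cannot simply be dropped. For $d=1$, $\mu=\nu=0$ and $k=3$, a Legendre expansion shows that the minimal variance on $[s-1,s+1]$ is $\frac98-\frac94s^2+\frac{45}8s^4$, which is not smallest at $s=0$.

## 3. Symmetric supports and kernels of high order.

If $K$ is not a centred ellipsoid, the bound (1.6) is not attained. For origin-symmetric $K$ it nevertheless gives the value of (1.5) asymptotically. When $\mu=0$ and $a=1$, this value is by duality the square of a sharp constant in a Markov–Bernstein–Nikolskii inequality, and limit relations for such constants are due to Ganzburg (2020).

**THEOREM 3.1.** *Let $K=-K$ be a convex body, and fix $\ell$ and $\mu$ with $\rho>0$. There are $C^\infty$ kernels $\varphi_k\in M_{\ell,k}(K)$ such that, for every bounded weight $a$,*

$$V_a(\varphi_k)=(1+o(1))\,\Lambda_k\int_Sa\,\ell^2h^{-2\rho}\,d\theta\qquad\text{as }k=\nu+2m\to\infty .$$

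PROOF. The difference of the two sides of (1.6) is the integral of $a$ against a function which is nonnegative by (2.9). It is therefore at most $\sup a$ times the difference for $a=1$, and it suffices to treat $a=1$.

Let $d\sigma=(2\pi)^{-d}\ell(\xi)^2|\xi|^{2\mu}d\xi$ and $K^\circ=\{\xi:h(\xi)\le1\}$. The measure $\sigma$ is locally finite and homogeneous of degree $2\rho$. The right side of (1.6) equals $4^\rho\Gamma(\rho+m)^2\Gamma(m)^{-2}\sigma(K^\circ)$, which is asymptotic to $(2m)^{2\rho}\sigma(K^\circ)$. If $I_m$ is the infimum of $V_1$ over the $C^\infty$ members of $M_{\ell,k}(K)$, we must show that

$$\limsup_{m\to\infty}\,(2m)^{-2\rho}I_m\le\sigma(K^\circ). \tag{3.1}$$

(a). *A univariate cutoff.* Let $\Phi_m=\hat g_m$ be the function (2.3) with $\rho$ replaced by $1/2$. Then $g_m$ is supported in $[-1,1]$, and $\int g_mp=p(0)$ for $\deg p<2m$. By Lemmas 2.1 and 2.2,

$$\int_0^\infty\Phi_m^2=2\Gamma(m+\tfrac12)^2/\Gamma(m)^2\sim2m .$$

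Hence $\int_{\mathbb R}\Phi_m(2mr)^2dr\to2$ and $\int|g_m|=O(m^{1/2})$.

Fix $0<r_0<1$ and choose $y>0$ with $r_0\sinh y<y$. We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2): a function which is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ and minor semiaxis $\sinh y$ is within $2Me^{-ny}/(e^y-1)$ of a polynomial of degree at most $n$ on $[-1,1]$. Apply this to $t\mapsto e^{-2mirt}$ for $|r|\le r_0$, with $n=2m-1$ and $M=e^{2mr_0\sinh y}$. The error is exponentially small in $m$, and $|\Phi_m(2mr)-1|$ is at most $1+\int|g_m|$ times this error. So $\Phi_m(2mr)\to1$ uniformly for $|r|\le r_0$. The integral of $\Phi_m(2mr)^2$ over $|r|>r_0$ then tends to $2-2r_0$. Letting $r_0\to1$, we obtain

$$\Phi_m(2m\,\cdot)\to1_{[-1,1]}\quad\text{in }L^2(\mathbb R)\text{ and uniformly on }[-\tfrac12,\tfrac12]. \tag{3.2}$$

(b). *Construction of the kernels.* Fix $\delta>0$. Choose nonzero interior points $v_1,\dots,v_N$ of $K$ such that the convex hull of the $\pm v_j$ contains $(1+\delta)^{-1}K$. Choose $\varepsilon>0$ with $v_j+2\varepsilon B\subset K$ for all $j$. The slabs $Q_j=\{\xi:|v_j\cdot\xi|\le1\}$ satisfy

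$$Q:=\bigcap_jQ_j\subset(1+\delta)K^\circ .$$

Partition $\mathbb R^d$ into origin-symmetric Borel sets $E_1,\dots,E_N$ such that $|v_j\cdot\xi|=\max_n|v_n\cdot\xi|$ on $E_j$. Then $\sum_j1_{E_j}1_{Q_j}=1_Q$.

Let $\eta$ be the transform of an even $C^\infty$ probability density supported in $B$. Taking this density to be a convolution square, we have $0\le\eta\le1$ and $\eta(\xi)=1+O(|\xi|^2)$. For $T>0$ let $\chi_j$ be the convolution of $1_{E_j}$ with $T^d\eta(T\,\cdot)/\int\eta$. The $\chi_j$ are even and nonnegative, and their sum is 1. They are transforms of distributions supported in $TB$, and $\chi_j\to1_{E_j}$ almost everywhere as $T\to\infty$. Put

$$\Psi_m(\xi):=\sum_{n<m}\binom{2m}{n}\big(1-\eta(\varepsilon\xi)\big)^n\eta(\varepsilon\xi)^{2m-n}.$$

This is the probability that a binomial variable with parameters $2m$ and $\eta(\varepsilon\xi)$ exceeds $m$. Hence $\Psi_m=1+O(|\xi|^{2m})$, and Markov's inequality gives

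$$0\le\Psi_m(\xi)\le\omega(\xi):=\min\big(1,2\eta(\varepsilon\xi)\big).$$

Define $u_m$ by

$$\hat u_m(2m\xi):=\Psi_m(\xi)\sum_{j=1}^N\chi_j(\xi)\,\Phi_m(2m\,v_j\cdot\xi).$$

This transform is real, even and rapidly decreasing, so $u_m$ is a real $C^\infty$ function. Its support lies in the union of the sets $[-v_j,v_j]+(\varepsilon+T/(2m))B$, hence in $K$ for large $m$. Since $\sum_j\chi_j=1$, we have $\hat u_m=1+O(|\xi|^{2m})$. Thus $\ell(\partial)u_m\in M_{\ell,k}(K)$ for large $m$, and

$$(2m)^{-2\rho}I_m\le\int\hat u_m(2m\xi)^2\,d\sigma\le\int\Big(\sum_j\chi_j(\xi)\,\Phi_m(2m\,v_j\cdot\xi)\Big)^2\omega^2\,d\sigma .$$

(c). *Passage to the limit.* The measure $\omega^2d\sigma$ is finite. On $\{|v_j\cdot\xi|>\frac12\}$ its density is bounded and rapidly decreasing, so the image of this part under $\xi\mapsto v_j\cdot\xi$ has a bounded density. By (3.2), $\Phi_m(2m\,v_j\cdot\xi)\to1_{Q_j}$ in $L^2(\omega^2d\sigma)$. Therefore

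$$\limsup_{m\to\infty}\,(2m)^{-2\rho}I_m\le\int\Big(\sum_j\chi_j1_{Q_j}\Big)^2\omega^2\,d\sigma .$$

As $T\to\infty$, the right side tends by dominated convergence to $\int_Q\omega^2d\sigma\le(1+\delta)^{2\rho}\sigma(K^\circ)$. Letting $\delta\to0$ proves (3.1). ∎

The mean width is a multiple of the first intrinsic volume. The remaining ones, among them the volume and (for $d\ge3$) the surface area, cannot take its place in Corollary 2.5.

**COROLLARY 3.2.** *Let $2\le j\le d$, and fix $\nu,\mu$ with $\rho>0$. There is an origin-symmetric convex body $K$ with the same $j$th intrinsic volume as $B$ such that, for all large $k=\nu+2m$, the left side of (2.11) is less than $\Lambda_k|S|$ for suitable $\varphi_\alpha\in M_{\xi^\alpha,k}(K)$.*

PROOF. Let $R_j$ be the radius of the ball having the same $j$th intrinsic volume as a given body. Then $R_j\le R_2$, and for a body with smooth support function $h$,

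$$R_2^2=\frac1{|S|}\int_S\Big(h^2-\frac{|\nabla_Sh|^2}{d-1}\Big)d\theta$$

(Schneider, 2014, Chapters 5 and 7). Let $Z$ be a real spherical harmonic of even degree $n>0$ with mean square 1. For small $\varepsilon$, $h=1+\varepsilon Z$ is the support function of an origin-symmetric convex body $K_0$, and

$$\frac{R_2^{2\rho}}{|S|}\int_Sh^{-2\rho}d\theta=1+\rho\varepsilon^2\Big(2\rho+2-\frac{n(n+d-2)}{d-1}\Big)+O(\varepsilon^3).$$

Choose $n$ large and then $\varepsilon>0$ small, so that this is less than 1. The body $K=K_0/R_j$ has the required intrinsic volume, and its half-width $h_K$ satisfies $\int_Sh_K^{-2\rho}<|S|$. Apply Theorem 3.1 to each $\ell=\xi^\alpha$ and sum with the weights $\nu!/\alpha!$. ∎
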